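# On single multiplier second order conditions in infinite dimensional optimal control with state constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the second order necessary conditions of Frankowska, Marchini and Mazzola, the multiplier depends on the critical direction. In finite dimension this dependence disappears if there are no end point constraints, the control is interior, the initial state is strictly feasible, and the state constraints are of first order and linearly independent. We find the exact smoothness under which this remains true for general semigroups.**

**Let the linearization along the optimal pair be of Gevrey order $s\ge1$ in time, and let the control act through vectors whose orbits are Hölder continuous of exponent $\gamma\in[0,1)$. If $s(1-\gamma)\le1$, the normalized multiplier is unique and serves all critical directions. If $s(1-\gamma)>1$, we construct problems on Hilbert spaces, with smooth data, one control and one state constraint, whose normalized multipliers form a prescribed compact convex set of finite dimension. In particular, uncountably many multipliers may be needed.**

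## I. INTRODUCTION

Let $X$ and $Z$ be separable Banach spaces, let $I=[0,1]$, and let $\mathbb A$ generate a strongly continuous semigroup $S(t)$ on $X$. Given a nonempty closed bounded set $U\subset Z$, we look at the mild solutions of

$$\dot x(t)=\mathbb Ax(t)+f(t,x(t),u(t)),\quad u(t)\in U,\quad x(0)=x_0, \tag{1}$$

subject to the end point constraints

$$g_i(x(1))\le0,\quad i=1,\dots,k, \tag{2}$$

and to the state constraints

$$\varphi_j(x(t))\le0,\quad t\in I,\quad j=1,\dots,q. \tag{3}$$

The problem is to

$$\text{minimize } g_0(x(1))\ \text{ over the solutions of (1)–(3).} \tag{4}$$

Call *multiplier* a pair $(\lambda,\psi)$ for which the minimum principle holds, and let $\Omega_{\lambda,\psi}$ be the associated second variation. For a local minimizer with interior control, the main theorem of Frankowska, Marchini and Mazzola [10] states that

$$\text{for every critical direction } v \text{ there is a multiplier with } \Omega_{\lambda,\psi}(v)\ge0. \tag{5}$$

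We ask when this can be improved to

$$\text{there is a multiplier with } \Omega_{\lambda,\psi}(v)\ge0 \text{ for every critical direction } v. \tag{6}$$

Some regularity is needed, since (6) fails for nonlinear programs with dependent active gradients [2], [4]. See [1] for recent rank conditions in that setting. In control theory one usually asks that the state constraints be of first order and linearly independent. This is part of assumption (R) below. If $X$ is finite dimensional and $k=0$, then (R) makes the normalized multiplier unique, so that (5) implies (6), see [8], [11]. Conditions of the same kind are used for integral equations with smooth kernels [7], and for parabolic equations whose constraint functionals lie in the domain of the generator [3]. In all these works the constraints can be differentiated in time along trajectories. For mild solutions this is no longer possible.

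Assume (R) and $k=0$. Let the linearized data be of Gevrey order $s\ge 1$ in time, and let the control act through vectors with $\gamma$-Hölder orbits, $0\le\gamma<1$. We prove the following alternative.

- If $s(1-\gamma)>1$, then (5) cannot be improved. Take any compact convex family of quadratic forms on $\mathbb R^n$ whose pointwise maximum is nonnegative. It is the family of second variations of some problem, restricted to an $n$-dimensional space of critical directions (Theorem 3.1). The problem has a skew-adjoint generator, $C^\infty$ data, a scalar control and a single boundary arc. In particular, each line in that space may require its own multiplier (Corollary 3.1).
- If $s(1-\gamma)\le1$, then the normalized multiplier is unique and (6) holds, for every semigroup (Theorem 3.2).

For $\gamma=0$, this says that analytic dependence on time suffices, while no Gevrey order $s>1$ does. The threshold is sharp for the class of all semigroups. We do not claim that it is sharp for each individual one.

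Both results rest on a Volterra equation of the first kind satisfied by the difference of two multipliers. Examples of non uniqueness for such equations are known, see [13]. For scalar convolution kernels, uniqueness is Titchmarsh's theorem [14]. The contrast between analytic and smooth coefficients has a precedent in weighted Radon transforms [5], [6]. The exponent $1/(1-\gamma)$ appears in the work of Colombini, De Giorgi and Spagnolo on hyperbolic equations [9]. Our use of wave packets of increasing frequency, with small errors absorbed into the coefficients, follows the counterexamples of Pliś and Cohen for the Cauchy problem [12, Section 13.6]. To our knowledge, neither the threshold for Volterra equations nor the failure of (6) under (R) has been established before.

## II. PRELIMINARIES

Throughout, $(\bar x,\bar u)$ is a fixed pair satisfying (1)–(3).

### A. Notation

- $f[t]$, $f_x[t]$, $f_u[t]$, $f''[t]$ denote $f$ and its derivatives in $(x,u)$ at $(t,\bar x(t),\bar u(t))$. Similarly, $\varphi_j'[t]$ and $\varphi_j''[t]$ are evaluated at $\bar x(t)$.
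- $\mathscr T(\tau,t)$ is the solution operator of $\dot y=\mathbb Ay+f_x[t]y$, and $\mathscr M_j=\{t\in I:\varphi_j(\bar x(t))=0\}$.
- $C^\gamma$ is the space of bounded continuous maps with finite Hölder seminorm of exponent $\gamma\in[0,1)$.
- $X_\gamma$ is the space of $x\in X$ for which the norm $\|x\|+\sup_{0<r\le1}r^{-\gamma}\|S(r)x-x\|$ is finite. Thus $X_0=X$.
- For a Banach space $Y$ and $s\ge1$, $G^s(Y)$ consists of the smooth $Y$-valued maps on a neighborhood of $I$ with $\|g^{(j)}\|\le C^{j+1}j!^s$ for some $C$ and all $j$. The case $s=1$ is that of analytic maps.

For a smooth function $g$ on $\mathbb R$ we set
$$|||g|||=\sum_{j\ge0}j!^{-s}\sup|g^{(j)}|.$$
This norm is submultiplicative by Leibniz's rule. We will use the inequality

$$\sum_{j\ge0}\frac{a^j}{j!^{\delta}}\le2\exp\big(\delta(2a)^{1/\delta}\big),\qquad a\ge0,\ \delta>0, \tag{7}$$

which follows from $(2a)^{j/\delta}/j!\le\exp((2a)^{1/\delta})$. When $s>1$ we fix $s'\in(1,s)$ and take all cut-off and bump functions of the time variable of Gevrey order $s'$. By (7), they and their derivatives have finite norm.

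Fix an even function $\alpha_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For a kernel $\kappa(t,r)$, with $t\in\mathbb R$ and $r\in[0,2]$, put
$$\tilde\kappa(t,\xi)=\int_0^2\alpha_0(r)\kappa(t,r)\cos(\xi r)\,dr,\qquad \mathscr N(\kappa)=\int_{\mathbb R}(1+|\xi|)^\gamma\,|||\tilde\kappa(\cdot,\xi)|||\,d\xi .$$
Since $\gamma<1$, two integrations by parts in $r$ give

$$\mathscr N(\kappa)\le C\sum_{j\ge0}j!^{-s}\sup_t\|\partial_t^j\kappa(t,\cdot)\|_{C^2([0,2])}. \tag{8}$$

### B. Assumptions

**(H)** The map $f$ is measurable in $t$ and $C^2$ in $(x,u)$. It is Lipschitz in $(x,u)$ on bounded subsets of $X\times U$, uniformly in $t$. Moreover $\|f(t,x,u)\|\le\phi(t)(1+\|x\|)$ on $I\times X\times U$, for some $\phi\in L^1$. The functions $g_i$ and $\varphi_j$ are $C^2$.

**(R)** We have $\varphi_j(x_0)<0$ for all $j$, and $\bar u(t)\in\operatorname{int}U$ a.e. The map $f_u[\cdot]$ is strongly continuous. For every $t\in I$, the functionals $f_u[t]^*\varphi_j'[t]\in Z^*$, for those $j$ with $t\in\mathscr M_j$, are linearly independent.

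**(G$_{s,\gamma}$)** We have $f_x[\cdot]\in G^s(\mathbb L(X,X))$, $\varphi_j'[\cdot]\in G^s(X^*)$ for all $j$, and $f_u[\cdot]z\in G^s(X_\gamma)$ for all $z\in Z$.

### C. Multipliers and critical directions

*Definition 2.1:* Let $\lambda_0,\dots,\lambda_k\ge0$, with $\lambda_i=0$ if $i\ge1$ and $g_i(\bar x(1))<0$. Let $\psi_j$ be nonnegative measures supported in $\mathscr M_j$, and define

$$p(t)=\mathscr T(1,t)^*\sum_{i=0}^k\lambda_i\nabla g_i(\bar x(1))+\sum_{j=1}^q\int_{[t,1]}\mathscr T(\tau,t)^*\varphi_j'[\tau]\,d\psi_j(\tau). \tag{9}$$

The pair $(\lambda,\psi)\ne0$ is a *multiplier* if $\bar u(t)$ minimizes $\langle p(t),f(t,\bar x(t),\cdot)\rangle$ over $U$ for a.e. $t$. It is *normal* if $\lambda_0>0$, and *normalized* if $\lambda_0=1$.

For $v\in L^\infty(I,Z)$, let $y$ solve $\dot y=\mathbb Ay+f_x[t]y+f_u[t]v$, $y(0)=0$, and set

$$\Omega_{\lambda,\psi}(v)=\sum_{i=0}^k\lambda_i\langle g_i''(\bar x(1))y(1),y(1)\rangle+\sum_{j=1}^q\int_I\langle\varphi_j''[t]y,y\rangle\,d\psi_j+\int_I\langle p,f''[t](y,v)^2\rangle\,dt. \tag{10}$$

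*Definition 2.2:* The direction $v$ is *critical* if it meets the requirements of [10, Theorem 3.1]:

(a) $\langle\nabla g_0(\bar x(1)),y(1)\rangle=0$, and $\langle\nabla g_i(\bar x(1)),y(1)\rangle\le0$ for the active constraints (2);

(b) $\langle\varphi_j'[t],y(t)\rangle\le0$ on a neighborhood of $\mathscr M_j$, for all $j$;

(c) $f''[\cdot](y,v)^2$ is integrable, and for some $a\in L^1$ and all small $h>0$, the distance from $f[t]+h(f_x[t]y+f_u[t]v)$ to $\overline{\mathrm{co}}\,f(t,\bar x(t)+hy(t),U)$ is at most $a(t)h^2$ a.e.

Assume (H) and (R), and let $\bar x$ be a local minimizer in the uniform norm. Then [10, Theorem 3.1] gives (5). The term of that theorem involving second order tangents to $U$ vanishes, because $f_u[t]^*p(t)=0$ a.e. when $\bar u$ is interior.

## III. THE MAIN RESULTS

The first theorem is a converse of (5).

***Theorem 3.1:*** Let $0\le\gamma<1$, $s>1/(1-\gamma)$ and $n\ge1$. Let $\mathscr C$ be a nonempty compact convex set of symmetric $n\times n$ matrices such that
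$$\max_{M\in\mathscr C}\langle M\eta,\eta\rangle\ge0\quad\text{for all }\eta\in\mathbb R^n.$$
Then there is a problem (4) with $X$ a Hilbert space, $\mathbb A$ skew-adjoint, $C^\infty$ data, $U=[-1,1]$, $k=0$ and $q=1$, for which $\bar u=0$ is a global minimizer. It satisfies (H), (R) and (G$_{s,\gamma}$), and its contact set is $[1/2,1]$. Moreover:

(i) Every multiplier is normal. The normalized ones are $(1,\psi_M)$, $M\in\mathscr C$, where $M\mapsto\psi_M$ is affine and injective and each $\psi_M$ has a $C^\infty$ density.

(ii) There are smooth functions $v_1,\dots,v_n$, orthonormal in $L^2(I)$, whose span $V$ consists of critical directions. With $\eta_v=(\int_Iv_iv\,dt)_{i\le n}$, every $v\in L^\infty(I)$ satisfies

$$\Omega_{1,\psi_M}(v)=\|v\|_{L^2}^2-|\eta_v|^2+\langle M\eta_v,\eta_v\rangle. \tag{11}$$

(iii) Every solution $(x,u)$ of (1)–(3) satisfies

$$g_0(x(1))-g_0(\bar x(1))\ge\tfrac12\max_{M\in\mathscr C}\Omega_{1,\psi_M}(u). \tag{12}$$

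*Proof:* Let $d=n(n+1)/2$, fix a basis $B_1,\dots,B_d$ of the symmetric matrices, and write $M=\sum M_iB_i$. Proposition 5.1 provides linearly independent smooth functions $\Psi_1,\dots,\Psi_d$, supported in $[3/4,1]$, and a kernel $\kappa^0$. We identify measures with their densities.

*Step 1: the measures.* Choose affine functions $\ell_j$ with $\mathscr C=\{M:\ell_j(M)\ge0\text{ for all }j\in\mathbb N\}$. Choose nonzero bumps $h_j\ge0$ with disjoint supports in $(1/2,5/8)$. We scale them so that $\sum_j\ell_j(M)h_j$ converges absolutely in $|||\cdot|||$ for every $M$. Then
$$\sum_j\ell_j(M)h_j=\nu_0+\sum_{i=1}^dM_i\nu_i,$$
where the $\nu_i$ have finite norm and are supported in $[1/2,5/8]$.

Let $\nu\ge0$ be a Gevrey function that vanishes for $t\le5/8$ and is constant for $t\ge3/4$. We take this constant larger than $\sup|\sum M_i\Psi_i'|$ for all $M\in\mathscr C$. Set

$$\mu_0=\nu_0+\nu,\qquad\mu_i=\nu_i+\Psi_i',\qquad\psi_M=\mu_0+\sum_{i=1}^dM_i\mu_i. \tag{13}$$

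By construction, $\psi_M\ge0$ on $I$ if and only if $M\in\mathscr C$.

The functions $\Psi_i'$ are linearly independent on $(3/4,1)$. Hence there are Gevrey functions $\vartheta_i$, compactly supported in $(3/4,1)$, with $\int\vartheta_i\mu_l=\delta_{il}$ for $1\le i,l\le d$.

*Step 2: the kernel.* Let $\alpha_1$ be a cut-off equal to $0$ for $t\le1/4$ and to $1$ for $t\ge1/2$. Let $\alpha_2$ be a bump that is positive on $(1/8,1/4)$ and zero elsewhere. Define

$$\begin{aligned}\kappa(t,r)={}&\alpha_1(t)\Big[\kappa^0(t,r)-\sum_{i=1}^d\vartheta_i(t+r)\int_t^1\nu_i\Big]\\&+\alpha_2(t)\Big[e^{t(t+r)}-\sum_{i=1}^d\vartheta_i(t+r)\int_Ie^{t\tau}\mu_i(\tau)\,d\tau\Big].\end{aligned} \tag{14}$$

Proposition 5.1 and (8) give $\mathscr N(\kappa)<\infty$. Since $\vartheta_i(t)\int_t^1\nu_i=0$ for all $t$, we have $\kappa(t,0)=1$ on $[1/2,1]$.

For a signed measure $\mu$ supported in $[1/2,1]$, put $\mathcal K\mu(t)=\int_{[t,1]}\kappa(t,\tau-t)\,d\mu(\tau)$. We claim that

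$$\mathcal K\mu=0\ \text{ a.e. in }I\iff\mu\in\operatorname{span}\{\mu_1,\dots,\mu_d\}. \tag{15}$$

Let $\mu=\mu_l$, $l\ge1$. For $t\le3/4$ we have $\kappa^0(t,\cdot)=1$ and $\int_t^1\Psi_l'=0$, so the first bracket in (14) contributes $\int_t^1\nu_l-\int_t^1\nu_l=0$. For $t>3/4$ it contributes zero by (18). The second bracket is present only for $t<1/4$, and contributes zero by the choice of the $\vartheta_i$.

Conversely, let $\mathcal K\mu=0$ a.e., and put $\mu^*=\mu-\sum_i(\int\vartheta_i\,d\mu)\mu_i$. On $(1/8,1/4)$ the equation reads $\int e^{t\tau}d\mu^*(\tau)=0$. The left side is entire in $t$, so all moments of $\mu^*$ vanish and $\mu^*=0$. This proves (15).

*Step 3: the state space.* Let $b(t,r)=\alpha_0(r)\kappa(t,|r|)$ for $|r|\le 2$, extended by zero. Its Fourier transform in $r$ is $2\tilde\kappa(t,\xi)$. The weight
$$\varrho(\xi)=(1+|\xi|)^\gamma\,|||\tilde\kappa(\cdot,\xi)|||+(1+\xi^2)^{-1}$$
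is even, positive and integrable. Let $Y$ be the separable Hilbert space of real functions $w$ on $\mathbb R$ with $\|w\|_Y^2=\int|\hat w|^2\varrho^{-1}d\xi<\infty$.

By the Cauchy–Schwarz inequality, $\hat w\in L^1$. So $Y$ embeds in $C_0(\mathbb R)$, and $w\mapsto w(0)$ is bounded. The translations $w\mapsto w(\cdot+r)$ form a strongly continuous group of isometries of $Y$. Finally,
$$\int(1+|\xi|)^{2\gamma}\,|\partial_t^j\tilde\kappa(t,\xi)|^2\varrho^{-1}d\xi\le j!^{2s}\int\varrho\,d\xi$$
and $|e^{ir\xi}-1|\le2|r\xi|^\gamma$. Therefore $b\in G^s(Y_\gamma)$.

*Step 4: the problem.* Take orthonormal Gevrey functions $\mathbf v=(v_1,\dots,v_n)$ supported in $(0,1/8)$. On $X=Y\times\mathbb R^n\times\mathbb R\times\mathbb R$, with state $x=(w,\eta,\theta,c)$ and $x_0=0$, consider

$$\partial_tw=\partial_rw+b(t,r)u,\quad\dot\eta=\mathbf v(t)u,\quad\dot\theta=1,\quad\dot c=\tfrac12u^2-\mu_0(t)w(t,0). \tag{16}$$

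Put $R=\sum\vartheta_iB_i$ and $R_0=\int_IR\mu_0\,dt$, so that $\int_IR\psi_M\,dt=R_0+M$. Let $\alpha_3$ be a Gevrey function that is positive for $t<1/2$ and zero for $t\ge1/2$. The constraint and the cost are
$$\varphi(x)=w(0)+\tfrac12\langle R(\theta)\eta,\eta\rangle-\alpha_3(\theta),\qquad g_0(x)=c-\tfrac12|\eta|^2-\tfrac12\langle R_0\eta,\eta\rangle .$$

The control $\bar u=0$ gives $\bar x(t)=(0,0,t,0)$, with cost $0$ and contact set $[1/2,1]$. On this set $\langle\varphi'[t],f_u[t]\rangle=\kappa(t,0)=1$. Hence (H), (R) and (G$_{s,\gamma}$) hold.

For any control, $w(t,0)=\int_0^t\kappa(\tau,t-\tau)u(\tau)\,d\tau$. By Fubini's theorem, $\int w(t,0)\,d\mu(t)=\int u\,\mathcal K\mu\,dt$ for every $\mu$ supported in $[1/2,1]$.

*Step 5: the multipliers.* In (9), the $\eta$-component of $p$ is zero and the $c$-component is $\lambda_0$. Computing the $w$-component gives
$$\langle p(t),f(t,\bar x(t),u)-f[t]\rangle=\tfrac12\lambda_0u^2+u\,\mathcal K(\psi-\lambda_0\mu_0)(t).$$
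By (15), the minimum principle holds exactly when $\psi=\lambda_0\mu_0+\sum M_i\mu_i$ for some $M$.

If $\lambda_0=0$, then $\sum M_i\Psi_i'$ is nonnegative on $[3/4,1]$ and has integral zero. This forces $M=0$ and $\psi=0$, which is excluded. If $\lambda_0=1$, then $\psi=\psi_M$, and $\psi\ge0$ means $M\in\mathscr C$. This proves (i).

*Step 6: second variation and optimality.* The $\theta$-component of $y$ vanishes, and its $\eta$-component equals $\eta_v$ for $t\ge1/8$. The three terms of (10) are therefore
$$-|\eta_v|^2-\langle R_0\eta_v,\eta_v\rangle,\qquad\langle(R_0+M)\eta_v,\eta_v\rangle,\qquad\|v\|^2_{L^2}.$$
Their sum is (11).

Let $v\in V$. Since $b(t,\cdot)=0$ for $t\le1/8$, only the $\eta$-component of $y$ is nonzero. So (a) and (b) of Definition 2.2 hold with equality. Condition (c) holds with $a=v^2/2$, by using the control $hv$. This proves (ii).

Finally, let $(x,u)$ satisfy (1)–(3) and let $M\in\mathscr C$. By (15), $\int w(t,0)\mu_0\,dt=\int w(t,0)\psi_M\,dt$. On the support of $\psi_M$, the constraint reads $-w(t,0)\ge\frac12\langle R(t)\eta_u,\eta_u\rangle$. Hence
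$$c(1)\ge\tfrac12\|u\|_{L^2}^2+\tfrac12\langle(R_0+M)\eta_u,\eta_u\rangle,$$
which is (12). The right side of (12) is nonnegative, by Bessel's inequality and the hypothesis on $\mathscr C$. So $\bar u$ is a global minimizer. ■

***Corollary 3.1:*** Let $0\le\gamma<1$, $s>1/(1-\gamma)$ and $n\ge2$. Among the problems of Theorem 3.1 there are the following two.

(i) A problem in which each multiplier satisfies $\Omega_{\lambda,\psi}(v)\ge0$ on at most one line of $V$. No countable family of multipliers can then serve all critical directions.

(ii) A problem in which $g_0(x(1))-g_0(\bar x(1))\ge\frac18\|u\|_{L^2}^2$ for all solutions of (1)–(3), although each $\Omega_{\lambda,\psi}$ is negative definite on a subspace of $V$ of dimension $n-1$.

*Proof:* Take $\mathscr C=\{P-(1-\varepsilon)\mathrm{Id}:P\ge0,\ \operatorname{tr}P=1\}$. For $\eta\neq0$ we have $\langle P\eta,\eta\rangle\le|\eta|^2$, with equality only when $P$ is the orthogonal projection onto $\mathbb R\eta$. With $\varepsilon=0$, (11) gives (i). With $\varepsilon=1/4$, (12) gives the growth estimate in (ii). The last claim follows because at most one eigenvalue of $P$ is at least $3/4$. ■

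The restriction on $s$ in these statements is optimal.

***Theorem 3.2:*** Let $0\le\gamma<1$ and $1\le s\le1/(1-\gamma)$, and assume (H), (R) and (G$_{s,\gamma}$). Then no multiplier has $\lambda=0$, and two multipliers with the same $\lambda$ coincide. If in addition $k=0$ and $\bar x$ is a local minimizer, there is exactly one normalized multiplier, and it satisfies (6).

*Proof:* Let $\mu=(\mu_1,\dots,\mu_q)$ be the difference of the measures of two multipliers with the same $\lambda$, or the measure of a multiplier with $\lambda=0$. Since $\bar u$ is interior, for every $z\in Z$ we have

$$\sum_{j=1}^q\int_{[t,1]}\langle\varphi_j'[\tau],\mathscr T(\tau,t)f_u[t]z\rangle\,d\mu_j(\tau)=0\quad\text{a.e. in }I. \tag{17}$$

Suppose that $\mu\ne0$, and let $T$ be the largest point of its support. By (R), $T>0$. Relabel the constraints so that those active at $T$ are the first $l$. The other $\mu_j$ vanish near $T$. By (R) again, there are $z_1,\dots,z_l\in Z$ with $\langle\varphi_j'[T],f_u[T]z_i\rangle=\delta_{ij}$.

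For $|t|<\delta$ and $0\le r\le\delta$, using the extensions of the data beyond $I$, set
$$y_i(t)(r)=\mathscr T(T-t+r,T-t)f_u[T-t]z_i,\qquad\kappa_{ij}(t,r)=\langle\varphi_j'[T-t+r],y_i(t)(r)\rangle.$$
Then $y_i(t)=S(\cdot)f_u[T-t]z_i+\mathcal V(t)y_i(t)$, where
$$(\mathcal V(t)y)(r)=\int_0^rS(r')f_x[T-t+r-r']\,y(r-r')\,dr'.$$

Let $\mathcal Y=C^\gamma([0,\delta],X)$. The map $x\mapsto S(\cdot)x$ is bounded from $X_\gamma$ to $\mathcal Y$. Convolution with $S$ has norm $O(\delta^{1-\gamma})$ on $\mathcal Y$, as one sees by putting the increments on the second factor. Hence $t\mapsto S(\cdot)f_u[T-t]z_i$ and $t\mapsto\mathcal V(t)$ are of Gevrey order $s$, with values in $\mathcal Y$ and $\mathbb L(\mathcal Y,\mathcal Y)$. For small $\delta$, $\|\mathcal V(t)\|\le1/2$.

For small $\varepsilon>0$, the submultiplicative norm $\sum_j\varepsilon^jj!^{-s}\sup_t\|\mathcal V^{(j)}(t)\|$ is then less than $1$. The Neumann series shows that $y_i$ is of Gevrey order $s$ with values in $\mathcal Y$.

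Thus $\kappa$ satisfies the hypotheses of Proposition 5.2. After the reflection $t\mapsto T-t$, (17) is the equation of that proposition. So $\mu$ vanishes on some interval $(T-\varepsilon,T]$, a contradiction.

For the last statement, (5) with $v=0$ provides a multiplier. When $k=0$, it is normal and unique up to scaling. So (5) implies (6). ■

Only the kernel in (17) enters this proof. A running cost, written as an extra state variable, therefore need not satisfy (G$_{s,\gamma}$).

## IV. APPLICATIONS: CONTROL PROBLEMS INVOLVING PDEs

*Example 4.1 (A transport equation with a pointwise constraint):* On $X=C_0(\mathbb R)$, consider
$$\partial_tw=\partial_rw+b(t,r)u(t),\qquad w(0,\cdot)=0,\qquad w(t,0)\le\alpha(t),\qquad|u|\le1,$$
with a $C^2$ cost. Assume that $\alpha\in G^s(\mathbb R)$, $\alpha(0)>0$, and $b\in G^s(X_\gamma)$, where $X_\gamma=C_0\cap C^\gamma$. Let $\bar u$ be an interior optimal control, and suppose that $b(t,0)\ne0$ at the contact times. If $s(1-\gamma)\le1$, Theorem 3.2, applied with time as an additional state, gives a unique normalized multiplier.

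If $s(1-\gamma)>1$, take $b$ and $\alpha=\alpha_3$ from the proof of Theorem 3.1, with the strictly convex cost $\int_I(\frac12u^2-\mu_0(t)w(t,0))\,dt$. Steps 1–5 do not use the sign hypothesis on $\mathscr C$, and Step 6 shows that this cost is at least $\frac12\|u\|_{L^2}^2$. So every nonempty finite dimensional compact convex set is affinely isomorphic to the set of normalized multipliers of such a linear-quadratic problem.

*Example 4.2 (A wave equation):* On a bounded domain $D$ with Dirichlet conditions, consider
$$\partial_t^2w-\Delta w=b(t,\cdot)u(t),\qquad\int_Da\,\partial_tw\le1,\qquad|u|\le1,$$
with $a\in L^2(D)$, $X=H^1_0(D)\times L^2(D)$, a strictly feasible initial state and a $C^2$ cost. Suppose that $b$ is analytic in $t$ with values in $L^2(D)$, and that $\int_Da\,b(t,\cdot)\ne0$ on $I$. The constraint need not be differentiable along trajectories. Nevertheless, Theorem 3.2 with $s=1$ and $\gamma=0$ gives (6) at every local minimizer with interior control.

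## V. APPENDIX

We prove here the two results on Volterra equations used in Section III.

***Proposition 5.1:*** Let $0\le\gamma<1$, $s>1/(1-\gamma)$ and $d\ge1$. There exist linearly independent functions $\Psi_1,\dots,\Psi_d\in C^\infty(\mathbb R)$, supported in $[3/4,1]$, and a kernel $\kappa^0$, continuous in $r$, with the following properties. We have $\mathscr N(\kappa^0)<\infty$, $\kappa^0(t,0)=1$ for all $t$, $\kappa^0(t,\cdot)=1$ for $t\le3/4$, and

$$\int_t^1\kappa^0(t,\tau-t)\Psi_i'(\tau)\,d\tau=0,\qquad t\in I,\quad i=1,\dots,d. \tag{18}$$

*Proof:* Each $\Psi_i$ will be a sum of wave packets accumulating at $t=1$. The kernel will reproduce each packet from its immediate future, up to a very small error. That error is then cancelled with the help of a later packet.

*Step 1: the packets.* Fix $\beta$ with $1/s<\beta<1-\gamma$, and an integer $K>2/(s-s')$. For integers $m\ge m_0$, with $m_0$ large, put
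$$t_m=1-\frac1m,\quad L_m=\frac1{20m^2},\quad\omega_m=2\pi\,2^{m^K},\quad N_m=2^{\lceil\beta m^K\rceil}.$$
The intervals $J_m=[t_m-4L_m,t_m+4L_m]$ are disjoint and lie in $(3/4,1)$. We have
$$\frac{\omega_m}{N_m}\in2\pi\mathbb N,\quad\frac1{N_m}\le L_m,\quad N_m=\omega_m^{\beta+o(1)},\quad L_m=\omega_m^{o(1)},\quad\omega_{m+d}=\omega_m^{1+o(1)}.$$

Let $0\le\chi\le1$ be a cut-off equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Put $\chi_m(t)=\chi((t-t_m)/L_m)$. By (7) and the choice of $K$,

$$|||\chi_m|||+|||\chi_m'|||\le\omega_m^{o(1)},\qquad|||\sin(\omega_m\cdot)|||+|||\cos(\omega_m\cdot)|||\le\exp(C\omega_m^{1/s}). \tag{19}$$

Define
$$a_m(t)=e^{-N_m(t-t_m)^2},\qquad\varepsilon_m=\exp(-\omega_m^{1/s}),\qquad\Phi_m(t)=\varepsilon_m\chi_m(t)a_m(t)\sin(\omega_mt),$$
and let $\Psi_i$ be the sum of the $\Phi_m$ over $m\equiv i \pmod d$. These functions are smooth, since $\|\Phi_m\|_{C^j}=O(\varepsilon_m\omega_m^j)$ for each $j$. They are linearly independent, since different packets have disjoint supports.

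*Step 2: the main part of the kernel.* We drop the index $m$ from $N$, $\omega$ and $L$. Let $\rho_m(r)=2N\cos(\omega r)$ on $[0,1/N]$, and $\rho_m=0$ elsewhere. Then $\int|\rho_m|\le2$ and

$$\int\rho_m(r)\sin(\omega(t+r))\,dr=\sin(\omega t). \tag{20}$$

Put
$$h(t,r)=\frac{a_m(t)}{a_m(t+r)}=e^{2N(t-t_m)r+Nr^2},\qquad\phi_m(t,r)=\chi_m(t)\rho_m(r)h(t,r),$$
and $D_m(t,r)=\int_0^r\phi_m(t,r')\,dr'$.

On $J_m\times[0,1/N]$ we have $|\partial_t^jh|\le C3^j$ and $|\partial_r\partial_t^jh|\le C3^jN$. An integration by parts gives, for real $y$,

$$\Big|N\int_0^{1/N}e^{iyr}\partial_t^jh(t,r)\,dr\Big|\le C3^j\min\Big(1,\frac N{|y|}\Big). \tag{21}$$

By Fubini's theorem, $\tilde D_m(t,\xi)=\int_0^{1/N}\phi_m(t,r)A(r,\xi)\,dr$, where
$$A(r,\xi)=\int_r^2\alpha_0(r')\cos(\xi r')\,dr'=A(0,\xi)-\frac{\sin(\xi r)}\xi,\qquad|A(0,\xi)|\le\frac C{1+\xi^2}.$$
For $|\xi|\ge1$ we apply (21) with $y=\pm\omega$ and $y=\pm\omega\pm\xi$. For $|\xi|\le1$ we integrate by parts directly, since $A$ and $\partial_rA$ are bounded. In both cases we obtain
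$$|||\tilde D_m(\cdot,\xi)|||\le\frac{C\,|||\chi_m|||}{1+|\xi|}\min\Big(1,\frac N{\big||\xi|-\omega\big|}\Big).$$
Integrating separately over $|\xi|\le\omega/2$, $\omega/2\le|\xi|\le2\omega$ and $|\xi|\ge2\omega$ yields
$$\mathscr N(D_m)\le C\,|||\chi_m|||\,N\omega^{\gamma-1}\log\omega\le\omega_m^{\beta+\gamma-1+o(1)}.$$
This is summable in $m$, because $\beta<1-\gamma$.

*Step 3: the error.* By (20),

$$\begin{aligned}E_m(t)&:=\Phi_m(t)-\int\phi_m(t,r)\Phi_m(t+r)\,dr\\&=\varepsilon_ma_m(t)\chi_m(t)\int\rho_m(r)\big(1-\chi_m(t+r)\big)\sin(\omega(t+r))\,dr.\end{aligned} \tag{22}$$

This function is supported in $\{L\le|t-t_m|\le3L\}$. On complex discs of radius $L/4$ centered in this set, $\operatorname{Re}(t-t_m)^2\ge L^2/2$. Cauchy's estimate therefore gives $|a_m^{(j)}|\le j!(4/L)^je^{-NL^2/2}$ on the set. Combining this with (7) and (19), and using $\beta>1/s$, we get
$$|||E_m|||\le\exp\big(-\tfrac12NL^2+C\omega^{1/s}\big)=\exp\big(-\omega_m^{\beta+o(1)}\big).$$

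*Step 4: the correction.* Let $\zeta_m(t)=c_m\chi_m(t)\sin(\omega_mt)$, with $c_m$ chosen so that $\int\zeta_m\Phi_m=1$. The integrand is nonnegative. On $[t_m,t_m+2\pi/\omega_m]$ we have $\chi_m=1$ and $a_m\ge1/e$, so $c_m\le C\omega_m/\varepsilon_m$. By (19),
$$|||\zeta_m|||+|||\zeta_m'|||\le\exp(C\omega_m^{1/s}).$$
Put $\Gamma_m(t,r)=E_m(t)\int_0^r\zeta_{m+d}(t+r')\,dr'$. By (8),
$$\mathscr N(\Gamma_m)\le\exp\big(-\omega_m^{\beta+o(1)}+\omega_m^{1/s+o(1)}\big),$$
which is summable because $\beta>1/s$.

*Step 5: conclusion.* Set $\kappa^0=1-\sum_m(D_m+\Gamma_m)$. The $m$-th term vanishes unless $t\in J_m$, and it always vanishes at $r=0$. So only (18) remains to be checked.

For each $t$, the function $\kappa^0(t,\cdot)$ is Lipschitz. After an integration by parts, (18) becomes
$$\Psi_i(t)=-\int_0^{1-t}\partial_r\kappa^0(t,r)\Psi_i(t+r)\,dr.$$
Both sides vanish if $t$ lies in no $J_m$. If $t\in J_m$, then
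$$-\partial_r\kappa^0(t,r)=\phi_m(t,r)+E_m(t)\zeta_{m+d}(t+r).$$
The first term is zero unless $t+r\in J_m$, and the second is zero unless $t+r\in J_{m+d}$. If $m\not\equiv i$, both sides again vanish. If $m\equiv i$, the right side equals $\int\phi_m(t,r)\Phi_m(t+r)\,dr+E_m(t)$. By (22), this is $\Phi_m(t)=\Psi_i(t)$. ■

***Proposition 5.2:*** Let $0\le\gamma<1$ and $1\le s\le1/(1-\gamma)$. Let $\kappa:(-\delta,\delta)\to C^\gamma([0,\delta],\mathbb R^{l\times l})$ be smooth, with $\|\kappa^{(j)}(t)\|\le C^{j+1}j!^s$ for all $j$ and $\kappa(0,0)=\mathrm{Id}$. Let $\mu$ be a finite $\mathbb R^l$-valued measure on $[0,\delta]$ such that
$$\int_{[0,t]}\kappa(t,t-\tau)\,d\mu(\tau)=0\quad\text{for a.e. }t\in(0,\delta).$$
Then $\mu$ vanishes on $[0,\varepsilon)$ for some $\varepsilon>0$.

*Proof:* Extend $\kappa(t,\cdot)$ by a constant for $r>\delta$. In this proof, hats denote Laplace transforms, and $F(z)=\int e^{-z\tau}d\mu(\tau)$. It is enough to find $\varepsilon>0$ such that

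$$|F(\sigma)|\le Ce^{-\varepsilon\sigma}\quad\text{for all large real }\sigma. \tag{23}$$

Indeed, the Phragmén–Lindelöf principle in the two right quadrants then shows that $e^{\varepsilon z}F(z)$ is bounded for $\operatorname{Re}z\ge0$. It follows that the entire function $\int_{[0,\varepsilon]}e^{z(\varepsilon-\tau)}d\mu(\tau)$ is bounded in both half-planes. It is therefore constant, and $\mu=0$ on $[0,\varepsilon)$.

*Case $s>1$.* Decreasing $\gamma$, we may assume that $1-\gamma=1/s$. For $g\in C^\gamma([0,\infty))$ and $z=\sigma+iy$ with $\sigma\ge1$, we have

$$|z\hat g(z)-g(0)|\le C\|g\|_{C^\gamma}\,|z|^{1/s}/\sigma. \tag{24}$$

To see this, extend $g_1=g-g(0)$ by zero to $r<0$ and take $h=1/|z|$. Then
$$(e^{zh}-1)\hat g_1(z)=\int_{-h}^\infty\big(g_1(r+h)-g_1(r)\big)e^{-zr}dr.$$
The right side is at most $C\|g\|_{C^\gamma}h^\gamma/\sigma$, and $|e^{zh}-1|$ is bounded below because $|zh|=1$.

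Let $\chi$ be a Gevrey cut-off equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\delta_1<\delta/2$, write
$$a(t):=\chi(t/\delta_1)\big(\kappa(t)-\kappa(0)\big)=\int e^{i\xi t}A_\xi\,d\xi,\qquad A_\xi\in C^\gamma.$$
Since $\|a\|_{L^1}=O(\delta_1^2)$ and $\|a''\|_{L^1}=O(1)$, we have $\|A_\xi\|\le C\min(\delta_1^2,\xi^{-2})$. Hence $\int\|A_\xi\|\,d\xi=O(\delta_1)$. For fixed $\delta_1$, Gevrey regularity also gives $\|A_\xi\|\le C'\exp(-c|\xi|^{1/s})$.

The function $G(t)=\int_{[0,t]}\big(\kappa(0,t-\tau)+a(t,t-\tau)\big)d\mu(\tau)$ is bounded and vanishes a.e. on $(0,\delta_1)$. Hence $|\hat G(z)|\le Ce^{-\delta_1\sigma}$, while
$$\hat G(z)=\widehat{\kappa(0)}(z)F(z)+\int\hat A_\xi(z-i\xi)F(z-i\xi)\,d\xi.$$

Put $H(z)=F(z)/z$. By (24), there is $\varepsilon_0\in(0,1/2)$ such that $|z\widehat{\kappa(0)}(z)-\mathrm{Id}|\le1/2$ whenever $|z|^{1/s}\le2\varepsilon_0\sigma$. This condition holds if $\sigma$ is large and $|y|^{1/s}\le\varepsilon_0\sigma$. For such $z$, applying (24) to $A_\xi$ gives
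$$|H(z)|\le2|\hat G(z)|+C_1\int\|A_\xi\|\Big(1+\frac{|\xi|^{1/s}}\sigma\Big)|H(z-i\xi)|\,d\xi,$$
with $C_1$ independent of $\delta_1$.

Fix $\delta_1$ so that $C_1\int\|A_\xi\|\,d\xi\le1/4$. By dominated convergence, there is $\varepsilon_1>0$ such that, for all large $\sigma$,
$$C_1\int\|A_\xi\|\Big(1+\frac{|\xi|^{1/s}}\sigma\Big)e^{\varepsilon_1|\xi|^{1/s}}d\xi\le\frac12.$$
Let $m(\sigma)=\sup_ye^{-\varepsilon_1|y|^{1/s}}|H(\sigma+iy)|$, which is finite. For $|y|^{1/s}\le\varepsilon_0\sigma$ we use the last two inequalities and $|y-\xi|^{1/s}\le|y|^{1/s}+|\xi|^{1/s}$. For the remaining $y$ we use $|H|\le\|\mu\|$. This yields
$$m(\sigma)\le\tfrac12m(\sigma)+Ce^{-\delta_1\sigma}+\|\mu\|e^{-\varepsilon_0\varepsilon_1\sigma}.$$
Since $|F(\sigma)|\le\sigma m(\sigma)$, (23) follows.

*Case $s=1$.* For some $\rho\in(0,\delta)$ we have $\kappa(t)=\sum_jt^j\kappa_j$ on $[0,\rho/2]$, with $\|\kappa_j\|_\infty\le C_0\rho^{-j}$. Fix $L\ge4/\rho$ so large that $6C_0\sum_{j\ge1}(2/(L\rho))^j\le1/2$. For large $\sigma$, put
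$$J=\Big\lfloor\frac\sigma{4L}\Big\rfloor,\qquad G(t)=\sum_{j\le J}t^j(\kappa_j*\mu)(t),\qquad\Delta=\{z:|z-\sigma|\le\sigma/2\}.$$

By the equation, $|G|\le C2^{-J}$ a.e. on $(0,\rho/2)$. For $j\le J$,
$$\int_{\rho/2}^\infty e^{-\sigma t/2}\Big(\frac t\rho\Big)^jdt\le e^{-\rho\sigma/8}\,\frac4\sigma\,j!\Big(\frac4{\rho\sigma}\Big)^j\le\frac4\sigma\,e^{-\rho\sigma/8}(L\rho)^{-j}.$$
Thus $|\hat G|\le C2^{-\sigma/(4L)}$ on $\Delta$.

On $\Delta$ we also have $|\hat\kappa_j|\le2C_0\rho^{-j}/\sigma$. Since $\kappa_0$ is bounded and continuous, $z\hat\kappa_0(z)\to\mathrm{Id}$ uniformly on $\Delta$ as $\sigma\to\infty$. Hence $|F|\le3\sigma|\hat\kappa_0F|$ on $\Delta$ for large $\sigma$. Moreover,

$$\hat\kappa_0F=\hat G-\sum_{j=1}^J(-\partial_z)^j(\hat\kappa_jF). \tag{25}$$

Introduce the weight $W(z)=\exp\big((\sigma/4-|z-\sigma|)_+/(2L)\big)$, and let $m=\max_\Delta W|F|$. If $|z-\sigma|\ge\sigma/4$, then $W(z)|F(z)|\le\|\mu\|$. Otherwise, for $1\le j\le J$, the disc of center $z$ and radius $Lj$ lies in $\Delta$, and $W\ge e^{-j/2}W(z)$ on it. Cauchy's estimate gives
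$$W(z)\,|\partial_z^j(\hat\kappa_jF)(z)|\le\frac{2C_0}\sigma\Big(\frac2{L\rho}\Big)^jm.$$
By (25) and the choice of $L$,
$$m\le\tfrac12m+\|\mu\|+C\sigma\,2^{-\sigma/(4L)}e^{\sigma/(8L)}.$$
The last term is bounded in $\sigma$, because $\log2>1/2$. So $m$ is bounded, and $|F(\sigma)|\le m\,e^{-\sigma/(8L)}$ gives (23). ■
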